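# Optimal Total Cost of Monotone Gradient Methods with Inexact Gradients and a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a gradient with relative error $\omega$ costs $\omega^{-\gamma}$. We study methods that step along such gradients and never increase a nonconvex objective with Lipschitz gradient and Hessian. For small $\epsilon$ and unrestricted dimension, we determine their least worst-case cost of finding an $\epsilon$-critical point, up to a constant factor. Its order is $\epsilon^{-7/4}$ for $0\le\gamma<1$, $\epsilon^{-7/4}\log(1/\epsilon)$ for $\gamma=1$, $\epsilon^{-(6+\gamma)/4}$ for $1<\gamma<2$, and $\epsilon^{-2}$ for $\gamma\ge2$. A first-order adaptive regularization method attains these bounds, given the Lipschitz constant of the gradient. For $0<\gamma<2$, every method of the class that uses a constant tolerance is polynomially more expensive.

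## 1 Introduction

Our subject is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x),\tag{1}$$

where $f$ may be nonconvex, has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian, and satisfies $f(x_0)-\inf f\le\Delta$.

Values of $f$ are exact and cost one unit. Gradients come from an oracle that receives a tolerance $\omega\in(0,1]$, charges $\omega^{-\gamma}$ for some fixed $\gamma\ge0$, and returns $g(x,\omega)$ with

$$\|g(x,\omega)-\nabla f(x)\|\le\omega\|g(x,\omega)\|.\tag{2}$$

Tolerances below a floor $\omega_{\min}\ge0$ are unavailable.

Bonniot de Ruisselet and Orban (2019) show that first-order adaptive regularization with this oracle reaches $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations. Their motivation is that accuracy is expensive. We therefore ask which regularization parameters and tolerances minimize the *total* cost.

We answer this question among all methods whose accepted steps form a *descent path*:

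$$x_{k+1}=x_k-g(x_k,\omega_k)/\sigma_k,\qquad\sigma_k>0,\qquad f(x_{k+1})\le f(x_k).\tag{3}$$

Monotone regularization, line-search and trust-region methods with linear models are of this form. Define

$$m_*=\Big(\frac{L^2}{M\epsilon}\Big)^{1/4},\quad m=\min\Big(m_*,\frac1{\omega_{\min}}\Big),\quad
\Psi(m)=\begin{cases}m,&\gamma<1,\\ m\log_2(2m),&\gamma=1,\\ m^{\min(\gamma,2)},&\gamma>1.\end{cases}\tag{4}$$

For small $\epsilon$, unrestricted $n$, known $L$, and $\omega_{\min}$ below a constant, Theorems 1 and 2 show that the optimal worst-case cost has exact order

$$\frac{L\Delta}{\epsilon^2}\cdot\frac{\Psi(m)}{m^2}.\tag{5}$$

In particular, the optimal number of evaluations has order $\epsilon^{-7/4}+\omega_{\min}\epsilon^{-2}$. Without a floor, the optimal costs are as follows.

| | dynamic tolerance | best constant tolerance |
|---|---|---|
| $0\le\gamma<1$ | $\epsilon^{-7/4}$ | $\epsilon^{-(7+\gamma)/4}$ |
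| $\gamma=1$ | $\epsilon^{-7/4}\log(1/\epsilon)$ | $\epsilon^{-2}$ |
| $1<\gamma<2$ | $\epsilon^{-(6+\gamma)/4}$ | $\epsilon^{-2}$ |
| $\gamma\ge2$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

One algorithm is optimal for all $\gamma\le2$ at once, without knowing $\gamma$, $M$ or $\Delta$. It keeps the usual step and ratio test, and changes the choice of $\sigma_k$ and $\omega_k$. A change is necessary: the usual update, which lowers $\sigma_k$ by a bounded factor, has worst-case cost at least of order $\epsilon^{-2}$ for every $\gamma>0$ (Proposition 1). Our lower bounds concern (3) only, and do not cover momentum or nonmonotone methods.

Condition (2) goes back to Carter (1991). Bellavia, Gurioli, Morini, and Toint (2019) bound evaluation counts under dynamic accuracy, and Gratton and Toint (2020) report numerical savings. For convex problems, Van Dessel and Glineur (2024) and Paing and Jacot (2026) study total costs under absolute errors, while Vernimmen and Glineur (2025) and Vasin and Gasnikov (2026) study rates under relative errors.

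With exact gradients, momentum methods need $O(\epsilon^{-7/4})$ evaluations (Li and Lin, 2023), which is optimal (Zhou, 2026). The closest earlier work is that of He and Jiang (2026), who reach this bound by exact gradient descent, with decrease measured over epochs. Our method decreases $f$ at every step and uses inexact gradients at optimal cost. To our knowledge, neither side of (5) was known for inexact gradients.

Norms are Euclidean. We write $a\lesssim b$ for $a\le Cb$, where $C$ denotes constants that depend only on $\gamma$ and on the acceptance threshold $\eta$ below.

## 2 Background and Assumptions

### 2.1 Assumptions

**Assumption 1.** *We have $f(x_0)-\inf f\le\Delta$.*

**Assumption 2.** *The function $f$ is twice differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.*

**Assumption 3.** *The Hessian $\nabla^2f$ is $M$-Lipschitz on $\mathbb R^n$.*

### 2.2 Background on adaptive regularization

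Given $g=g(x,\omega)$, the model $g^Ts+\frac12\sigma\|s\|^2$ is minimized by $s=-g/\sigma$. Fix $\eta\in(0,1)$ and put $\theta=(1-\eta)/8$. The step is accepted if

$$\rho=\frac{f(x)-f(x+s)}{\|g\|^2/\sigma}\ge\eta.\tag{6}$$

With $\alpha=L/\sigma$, an accepted step satisfies

$$f(x)-f(x+s)\ge\eta\alpha\|g\|^2/L=\eta\|g\|\,\|s\|.\tag{7}$$

Assumption 2 and (2) give $\rho\ge1-\omega-\alpha/2$. Hence every step with $\alpha\le2\theta$ and $\omega\le\theta$ is accepted.

### 2.3 Background on Chebyshev steps

Chebyshev step sizes are due to Young (1953). Their recursive ordering is due to Lebedev and Finogenov (1971); see also Agarwal, Goel, and Zhang (2021). We need the following version.

For $h\ge1$, let $h^\pm=2h\pm2\sqrt{h^2-h}$. Then $1\le h^-\le2$, $4h-2\le h^+\le4h$, and

$$(1-h^-\xi)(1-h^+\xi)=1-h\varphi(\xi),\qquad\varphi(\xi)=4\xi(1-\xi).$$

Start from the list $(1)$, and replace every element $h$ by the pair $h^-,h^+$. Doing so $i$ times yields $h_1,\dots,h_{2^i}$, with sum $4^i$.

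The *level* $j(p)$ of an index $p$ is the exponent of 2 in $p$. Since $h_p$ results from a number in $[1,2]$ by $j(p)$ applications of $h\mapsto h^+$, we have $4^{j(p)}/3\le h_p\le2\cdot4^{j(p)}$. The *pass of order $i$* consists of the step sizes

$$\alpha_p=\frac{\theta}{h_p^{-1}+4^{-i}},\qquad\text{which satisfy}\qquad\tfrac14\theta\,4^{j(p)}\le\alpha_p\le2\theta\,4^{j(p)}.\tag{8}$$

**Lemma 1.** *Let $\lambda\in[0,1]$ and $\pi(p_0,p_1)=\prod_{p_0<p\le p_1}|1-\alpha_p\lambda|$.*

*(a) If $\lambda\ge4^{-i-1}$, then $\pi(0,2^i)\le e^{-\theta/8}$.*

*(b) Suppose that all indices in $(p_0,p_1]$ have level less than $b$. If $2^b$ divides $p_0$, then $\pi(p_0,p_1)\le1$. For any $p_0$, we have $\pi(p_0,p_1)\le2^{(b-l)^2}$ whenever $\lambda\le4^{-l}$ and $l\le b$.*

*Proof.* With $\xi=\theta\lambda-4^{-i}$, we have $1-\alpha_p\lambda=(1-h_p\xi)/(1+4^{-i}h_p)$. If $\xi<0$, all factors lie in $[0,1]$, and (a) follows from $\sum\alpha_p\ge\theta4^i/2$.

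Let $\xi\ge0$. Call $(p-2^a,p]$ *aligned* if $a\le j(p)$. Over such an interval, the factors $1-h_q\xi$ multiply to $1-h\varphi^{\circ a}(\xi)$, where $1\le h\le2\cdot4^{j(p)-a}$. Also, $0\le\varphi^{\circ a}(\xi)\le\min(1,4^a\xi)$. The product thus has modulus at most $\max(1,4^{j(p)}\lambda)$, and at most 1 if $a=j(p)$. The whole pass is aligned and its denominators multiply to at least 2, which gives (a).

For (b), let $p^*$ be the index of highest level in $[p_0,p_1]$, with $j(0)=\infty$. The binary expansion of $p_1-p^*$ splits $(p^*,p_1]$ into aligned intervals with $a=j(p)$, so $\pi(p^*,p_1)\le1$. If $2^b$ divides $p_0$, then $p^*=p_0$. Otherwise, iterating $p\mapsto p+2^{j(p)}$ splits $(p_0,p^*]$ into aligned intervals whose right ends have distinct levels less than $b$. Hence $\pi(p_0,p^*)\le\prod_{l<j<b}4^{j-l}\le2^{(b-l)^2}$. □

## 3 Complete Algorithm

A step of level $j$ may magnify gradient errors by a factor of order $4^j$. We therefore surround it with shorter steps. Those before it damp the components of high curvature, so that it passes (6). Those after it remove the errors that it has magnified.

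The algorithm follows one infinite *schedule*, the concatenation of *stages* $J=0,1,2,\dots$. Entry $t$ has a step size $\alpha_t$, a level $j_t$, an accuracy weight $w_t$ and an envelope $v_t$. The envelope serves only in the analysis.

To build stage $J$, define for $0\le l\le j\le J$

$$\delta_l=1+\lfloor\min(l,J-l)^{1/3}\rfloor,\qquad U_{j,l}=2^{\,j-l-\min(l,j-l)/3},\qquad V_{j,l}=\min(U_{j,l},2^{3j/4}).\tag{9}$$

The sequence $l+\delta_l$ is nondecreasing because $|\delta_{l+1}-\delta_l|\le1$. Both $U_{j,l}$ and $V_{j,l}$ are nonincreasing in $l$, and

$$2^{2(j-l)/3}\le V_{j,l}\le U_{j,l}\le2^{j-l},\qquad U_{j,l}\ge2^{j-4l/3},\qquad U_{j,l}\le4U_{j,l+1}.\tag{10}$$

The following sequences are defined recursively, with powers denoting repetition.

- The **sweep** $S_j$ is $(B_0^{\,j}B_1^{\,j-1}\cdots B_\ell^{\,j-\ell})(B_\ell B_{\ell-1}\cdots B_0)$, where $\ell=\ell(j)$ is the largest $l$ with $l+\delta_l\le j$. The sweep $S_0$ is empty. In a copy of $B_l$, all weights are multiplied by $V_{j,l}$ in the ascending half, and by $U_{j,l}$ in the descending half.
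- The **rest** $R_j$ consists of $\lceil2^{j/2}\rceil$ entries with step size $\theta$, level 0, $w=2^{j/2}$ and $v=2^j$.
- The **unit** of a step size $\alpha_p$ of level $j$ is $S_j\,(\alpha_p)\,R_j\,S_j$. Its *main entry* $(\alpha_p)$ has level $j$, $w=2^j$ and $v=1$. The copies of $B_l$ in the ascending half of the second sweep are *recovery copies*, and their envelopes are multiplied by $V_{j,l}$.
- The **block** $B_i$, of level $i$, consists of the units of the pass of order $i$, the whole being repeated $K=\lceil34/\theta\rceil$ times.

Stage $J$ is the block $B_J$. By (10) and induction, its weights lie in $[1,2^J]$. Likewise, the envelopes of a copy of $B_i$, nested at any depth, are multiplied in total by a factor $v\le2^{J-i}$.

The constant $\kappa\in(0,\theta]$ in Algorithm 3.1 is fixed in Lemma 6.

> **Algorithm 3.1** Scheduled regularization with inexact gradients
>
> **Require:** $x=x_0$, $\epsilon>0$, $L$, $\eta\in(0,1)$ and $\omega_{\min}\in[0,\kappa]$.
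>
> 1. Start a new *cycle* by setting $t=0$.
> 2. Set $\omega=\kappa/w_t$ and compute $g=g(x,\omega)$. If $\|g\|\le\epsilon/(1+\omega)$, return $x$. If $t=0$, set $G=\|g\|$. If $\|g\|\le G/2$, go to 1.
> 3. Set $\sigma=L/\alpha_t$, and double $\sigma$ until $s=-g/\sigma$ satisfies (6). Replace $x$ by $x+s$.
> 4. If $\sigma$ was doubled, or if entry $t+1$ lies in a stage $J$ with $\kappa2^{-J}<\omega_{\min}$, go to 1. Otherwise, increase $t$ by one and go to 2.

By (2), the returned point satisfies $\|\nabla f(x)\|\le\epsilon$. By (8), Step 3 doubles $\sigma$ at most $2j_t$ times.

## 4 Convergence and Complexity Analysis

We take $\gamma\le2$ until Theorem 1. We first show that the sweeps add only a bounded overhead. An *$i$-segment* is a sequence of consecutive units of a block, all of level at most $i$. It contains at most $K2^{i-j}$ units of level $j$.

**Lemma 2.** *Over an $i$-segment, with weights and envelopes computed within its block,*

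$$\sum w_t^\gamma\lesssim\Psi(2^i),\qquad\sum4^{j_t}v_t/w_t\lesssim(i+1)2^i,\qquad\sum4^{j_t}v_t\lesssim4^i.$$

*Proof.* Consider one of the sums. Let $\phi(i)$ be its claimed bound, and let $q_i\phi(i)$ be its largest value in the given stage.

A main entry of level $j$ and its rest contribute $O(2^{\gamma j}+2^{(1+\gamma)j/2})$, $O(2^j)$ and $O(4^j)$, respectively. The total over the segment is $O(\phi(i))$. The sweeps contribute at most

$$2K\sum_{l<i}q_l\,\phi(l)\sum_{j=l+\delta_l}^i2^{i-j}N_{j,l},$$

where $N_{j,l}$ equals $(j-l)V_{j,l}^\gamma+U_{j,l}^\gamma$, $j-l+1$ and $(j-l+1)2^{j-l}$, respectively. We claim that, for some $c>0$,

$$\frac{\phi(l)}{\phi(i)}\sum_{j=l+\delta_l}^i2^{i-j}N_{j,l}\lesssim\chi_l:=(l+1)2^{-l/16}+\sum_{d\ge\delta_l}(d+1)2^{-cd}.$$

For the last two sums, term $j$ on the left is at most $(j-l+1)2^{-(j-l)}$. For the first sum with $\gamma<1$, it is at most $(j-l+1)2^{-(1-\gamma)(j-l)}$.

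For $\gamma\ge1$, we have $N_{j,l}\le2^{\gamma(j-l)}b$, where $b=((j-l)V_{j,l}+U_{j,l})2^{l-j}$. There are two cases.

- If $l\ge j/2$, then $b\le(j-l+1)2^{-(j-l)/3}$, and we use $2^{i-j}2^{\gamma(j-l)}\Psi(2^l)\le\Psi(2^i)$.
- If $l<j/2$, then $V_{j,l}2^{l-j}=\min(2^{-l/3},2^{l-j/4})\le2^{-j/16}$, so $b\lesssim2^{-l/16}$. We use $2^{-\gamma l}\Psi(2^l)\le l+1$ and $\sum_{j\le i}2^{i-j}2^{\gamma j}\lesssim\Psi(2^i)$.

This proves the claim. By (9), $\sum_l\chi_l\lesssim1$ uniformly in $J$. Hence $q_i\le C(1+\sum_{l<i}\chi_lq_l)$ implies $q_i\le C\exp(C\sum_l\chi_l)\lesssim1$. □

The *polynomial* of a sequence of entries is $P(\lambda)=\prod(1-\alpha_t\lambda)$. *Band $l$* is the interval $(4^{-l-1},4^{-l}]$. On it, an entry of level at most $l$ has its factor in $[0,1]$, and an entry of level $j>l$ has a factor of modulus at most $4^{j-l}$.

For fixed $l\le J$, call a unit of level $j$ *high* if $j\ge l+\delta_l$, that is, if $\ell(j)\ge l$. A *run* is a maximal sequence of consecutive units of one pass that are not high.

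**Lemma 3.** *(a) Every prefix of a block or sweep has $|P|\le1$ on $[0,1]$. The block $B_i$ has $|P|\le1/64$ on $[4^{-i-1},1]$.*

*(b) On band $l$, every prefix of a run has $|P|\le1$. Any consecutive entries of a run, and any suffix of a block or sweep, have $|P|\le2^{\delta_l^2}$.*

*Proof.* Part (a) follows by induction from Lemma 1 and $e^{-K\theta/8}\le1/64$.

The sweeps and rests in a run contain only levels at most $l$. A run starts just after a multiple of $2^{l+\delta_l}$. Lemma 1(b) therefore gives the claims about runs.

In a high unit, the main entry and the second sweep together have $|P|\le4^{j-l}64^{l-j}\le1$. Thus, apart from groups of factors with product of modulus at most 1, a suffix consists of part of one run or of one suffix of a smaller block. Induction concludes. □

We now turn to the propagation of errors. Let entry $t$ lie in stage $J$, let $A$ be symmetric, and suppose that, for $0\le k<t$,

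$$z_{k+1}=(I-\alpha_kA)z_k+\alpha_k(Ae_k+c_k),\qquad\|e_k\|\le v_k/w_k,\qquad\|c_k\|\le4^{-J}v_k.\tag{11}$$

The vectors $e_k$ model gradient errors, and the $c_k$ model the variation of the Hessian. If (11) holds for $t$, it also holds for each earlier entry and its stage. Let $\Pi_l$ be the spectral projector of $A$ for band $l$. The constants in the next two lemmas depend only on $\eta$.

**Lemma 4.** *If $0\preceq A\preceq I$ and $z_0=0$, then $\|z_t\|\lesssim v_t$ and $\sum_{l<j_t}2^{j_t-l}\|\Pi_lz_t\|\lesssim1$.*

*Proof.* Fix $l<J$, and write $y=\|\Pi_lz\|$ and $E_l=(l+1)2^{-l}$.

When weights and envelopes are computed within a given copy of a block, entry $k$ injects into band $l$ a vector of norm at most $4^{j_k}v_k(\beta4^{-l}/w_k+\mu)$. For a stage itself, $(\beta,\mu)=(1,4^{-J})$. On entering a recovery copy, $\mu$ is multiplied by its factor $V$. On entering any other copy, $\beta$ is divided by its factor $U$ or $V$. We may always replace $\beta$ by 1.

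By Lemma 2, the total injection of an $i$-segment is

$$\lesssim\beta4^{-l}(i+1)2^i+\mu4^i\le\max(2^{i-l},4^{i-l})\,(\beta E_l+\mu4^l).\tag{12}$$

Put $\Gamma_l=C_02^{\delta_l^2+3\delta_l}$ with $C_0$ large enough, and $\nu=\Gamma_l(E_l+\mu4^l)$. By (12) and Lemma 3, $y$ stays at most $\nu$ above its initial value throughout a run.

*Step 1: sweeps.* In a high unit of level $j$, a sweep entered with value $y$ is left with value at most

$$64^{l-j}y+\Gamma_l(E_l/U_{j,l}+\mu4^l).\tag{13}$$

The first term comes from the copies of $B_l$. For the second, let $Y=E_l/U_{j,l}+\mu4^l$. Each injection is multiplied by one suffix of a block, which costs a factor $2^{\delta_l^2}$, and then by complete blocks.

The ascending half injects $\lesssim8^{j-l}Y$, and the descending half damps this by $64^{-(\ell-l+1)}$. Since $j<\ell+1+\delta_{\ell+1}$, we have $j-l\le\delta_l+2(\ell-l+1)$. What remains is therefore $\lesssim8^{\delta_l}Y$.

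The descending copy of $B_i$ has $\beta\le1/U_{j,i}$. For $i\ge l$, it injects $\lesssim16^{i-l}Y$, which is then damped by $64^{l-i}$. For $i<l$, it injects $\lesssim2^{i-l}Y$. Summing proves (13).

*Step 2: units and blocks.* Let a high unit be entered with value $y$, and let $y_1$ be the value at its main entry. From there to the end of the rest, the value is at most

$$y_2:=4^{j-l}y_1+C(2^{j-2l}+\mu4^j)\le4^{j-l}(y/64+2\nu).\tag{14}$$

By (13), the unit is left with value at most $y/1024+9\nu/8$. It follows that a block $B_i$ with $i\ge l$, entered with value $y$, is left with value at most

$$y/64+2\nu.\tag{15}$$

Indeed, by linearity and Lemma 3(a), we may take $y=0$. If the block has no high unit, use (12) and Lemma 3(b). Otherwise, runs and high units alternate, each high unit is left with value at most $2\nu$, and the last unit is high.

Steps 1 and 2 hold for any $\mu$, in every stage of index at least $l$.

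*Step 3: entries of stage $J$.* In a copy of $B_i$, we have $\mu=4^{-J}v\le2^{-J-i}$, where $v\ge1$ is its total envelope factor. Put

$$\tau=\Gamma_l(E_l+2^{l-J}),\qquad\bar\tau_l=2^{\delta_l}\Gamma_l\big((l+1)2^{-l/3}+2^{(l-J)/2}\big).$$

Then $\nu\le\tau$ whenever $i\ge l$. The stages before stage $l$ inject at most $\tau$ in total. The later ones obey (15), and $\delta_l$ is nondecreasing in the stage index. Hence stage $J$ is entered with $y\le4\tau$.

We claim that every entry $k$ of stage $J$ satisfies

$$y\lesssim\bar\tau_lv_k,\qquad\text{and}\qquad2^{j_k-l}y\lesssim\bar\tau_l\ \text{ if }j_k>l.\tag{16}$$

Consider a block of level above $l$ that is entered with $y\le4\tau$. It suffices to show that the copies of level above $l$ in its sweeps are also entered with $y\le4\tau$, and that (16) holds outside those copies.

In its runs, $y\le(K+4)\tau$ and $j_k<l+\delta_l$, so (16) holds. Its high units are entered with $y\le5\tau$. Fix one, of level $j$, and note that $\mu\le2^{-J-j}$.

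*(i) Main entry.* By (13) and (10),

$$2^{j-l}y_1\le\tau+\Gamma_l\big((l+1)2^{-2l/3}+2^{l-J}\big)\lesssim\bar\tau_l.$$

*(ii) Rest.* We have $U_{j,l}^2\ge2^{2j-8l/3}$ and $\mu4^j=v4^{j-J}\le vU_{j,l}2^{(l-J)/2}$. Thus (13) and (14) give $y_2\lesssim\bar\tau_lvU_{j,l}$. This proves (16) in the rest, where $v_k=v2^j$.

The value $y_3$ at the end of the rest satisfies the stronger bound $y_3\lesssim\bar\tau_lvV_{j,l}$. This is clear if $V_{j,l}=U_{j,l}$. Otherwise, $l<3j/16$. Each entry of the rest contracts by $1-\theta4^{-l-1}$ and injects at most $4^{-l}2^{j/2}+\mu2^j$, so

$$y_3\lesssim y_2\exp(-\theta2^{j/8}/4)+2^{j/2}+\mu2^j4^l\lesssim\bar\tau_lv2^{3j/4}.$$

*(iii) Ascending copies of level at most $l$.* Their factors lie in $[0,1]$. By (10) and (12), their total injections in the first and second sweep are, respectively, at most

$$C\sum_{i\le l}(j-i)\Big(\frac{(i+1)2^i}{4^lV_{j,i}}+\mu4^i\Big)\le\tau,\qquad C\sum_{i\le l}(j-i)\Big(\frac{(i+1)2^i}{4^l}+\mu V_{j,i}4^i\Big)\le(j-l)\tau.$$

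In the first sweep, therefore, $y\le6\tau$. In the second, $y\le y_3+(j-l)\tau\lesssim\bar\tau_lvV_{j,l}\le\bar\tau_lv_k$.

*(iv) Remaining copies.* In either sweep, the first copy of $B_l$ is entered with $y\le4^{j-l+1}\tau$, by (14) and (iii). Applying (15) to the $j-l$ ascending copies of $B_l$ leaves $y\le3\tau$. By (15) again, each later copy of level above $l$ is entered and left with $y\le3\tau$. The descending copies of level at most $l$ add at most $\tau$. This proves (16).

*Step 4: summation.* By (9), $2^{\delta_l}\Gamma_l\lesssim2^{\min(l,J-l)/4}$, so $\sum_{l<J}\bar\tau_l\lesssim1$. On $[0,4^{-J}]$, all factors lie in $[0,1]$, and the total injection is $\lesssim1$ by (12) with $l=J$. Summing (16) over $l$ completes the proof. □

Negative curvature may magnify errors exponentially. We control it by running the recursion backward.

**Lemma 5.** *If $-I\preceq A\preceq0$, then $\|z_k\|\le\|z_t\|+Cv_k$ for all $k\le t$ and any $z_0$.*

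*Proof.* Call $4^{j_p}v_p/w_p$ the *mass* of entry $p$. It bounds $\alpha_p\|e_p\|$, and does not increase when a block is copied into a sweep. Consider a window of consecutive entries that starts at $k$ and has all levels at most $a$. We show that its mass is $\lesssim v_k(a+1)Z$, where $Z=(a+1)2^a$.

The window can meet the rest of a unit of level $j>a$ only by starting in it. That rest has mass $\lesssim2^j\le v_k$, so we disregard it.

A prefix of a block lying in the window is contained in an $(a+1)$-segment, and has mass $\lesssim Z$.

A suffix of a block lying in the window has mass $\lesssim(a+1)Z$. This is clear for blocks of level at most $a$. For level $j>a$, the suffix lies in the last sweep $S_j$. If $\ell(j)>a$, it lies in the final $B_{a+1}\cdots B_0$. Otherwise $j<a+1+\delta_{a+1}\le2a+3$, and the sweep has at most $2a+3$ copies of each level up to $a$.

This settles windows that meet several stages. For any other window, take the innermost block containing it. The units of level at most $a$ that it meets form an $a$-segment. In addition, it meets at most two sweeps $S_j$ with $j>a$. In each, it consists of at most one suffix, one prefix, and complete copies of level at most $a$.

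Those copies that are not recovery copies have total mass

$$\lesssim\sum_{l\le a}(j-l+1)(l+1)2^l/V_{j,l}\lesssim Z.$$

If the window contains a recovery copy of $B_l$, it starts in that copy, in an earlier one of the same sweep, or in the preceding rest. Then $j-l\lesssim V_{j,l}\le v_k$. The recovery copies thus have total mass $\lesssim v_kZ$, and the window bound follows.

Now let $Q_p=\prod_{q=k}^p(I-\alpha_qA)^{-1}$. Then $\|Q_p\|\le1$, $\|Q_pA\|\le1/\sum_{q=k}^p\alpha_q$, and

$$z_k=Q_{t-1}z_t-\sum_{p=k}^{t-1}\alpha_pQ_p(Ae_p+c_p).$$

Group the indices $p$ by the largest level $a$ in $[k,p]$. By (8) and the window bound, the $e_p$ contribute $\lesssim v_k\sum_a4^{-a}(a+1)^22^a\lesssim v_k$. By Lemma 2, the $c_p$ contribute $\lesssim1$. □

It follows that a rejection can occur only when the cycle reaches far from its starting point.

**Lemma 6.** *There is $\kappa\in(0,\theta]$, depending only on $\eta$, with the following property. A trial step in stage $J$ is accepted if its length, added to the lengths of the earlier steps of the cycle, is at most $\kappa L4^{-J}/M$.*

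*Proof.* Index the cycle by $k=0,\dots,t$. Let $r_k$ and $g_k$ be the true and computed gradients, and let $LA$ be the Hessian at the start of the cycle. By Assumption 3,

$$r_{k+1}=r_k-\alpha_k(A+D_k)g_k,\qquad\|D_k\|\le\kappa4^{-J}.$$

Put $X=\max_{k\le t}\|g_k\|/v_k$. By (2), the vectors $r_k/(\kappa X)$ satisfy (11), with $e_k=(r_k-g_k)/(\kappa X)$ and $c_k=-D_kg_k/(\kappa X)$.

On the nonnegative eigenspaces, apply Lemma 3(a) to the contribution of $r_0$ and Lemma 4 to the remainder. On the negative eigenspaces, apply Lemma 5. We obtain

$$\|g_k\|\le\|r_k\|+\kappa X\le\|r_0\|+\|r_t\|+C\kappa Xv_k.$$

The test in Step 2 ensures that $\|g_0\|<2\|g_t\|$. Hence $X\le3(1+\kappa)\|g_t\|+C\kappa X$, and $X\le4\|g_t\|$ for small $\kappa$.

Let $j=j_t$, and let $A_+$ be the positive part of $A$. The completed stages have damped $\Pi_lr_0$ by $64^{l-J}$. Splitting the spectrum at $4^{-j}$, and using Lemma 4 and $w_t\ge2^j$, we get

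$$2^j\|A_+^{1/2}g_t\|\le\|g_t\|+2^j\|g_t-r_t\|+\sum_{l<j}2^{j-l}\|\Pi_lr_t\|\le(1+\kappa)\|g_t\|+\frac{\|r_0\|}{31}+C\kappa X.$$

For small $\kappa$, this is at most $2\|g_t\|$. The trial step has $\alpha\le2\theta4^j$, so Taylor's theorem gives

$$\rho\ge1-\kappa-\tfrac12\alpha\,(4\cdot4^{-j}+\kappa4^{-J})\ge1-\kappa-\theta(4+\kappa)\ge\eta.\qquad\square$$

These lemmas yield the upper bound.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\omega_{\min}\le\kappa$ and $\epsilon\le\min(L^2/M,(M\Delta^2)^{1/3})$. For every $\gamma\in[0,2]$ and every oracle satisfying (2), Algorithm 3.1 returns $x$ with $\|\nabla f(x)\|\le\epsilon$ at total cost*

$$\lesssim\frac{L\Delta}{\epsilon^2}\cdot\frac{\Psi(m)}{m^2}.$$

*For $\gamma>2$, running it with $\kappa$ in place of $\omega_{\min}$ costs $\lesssim L\Delta/\epsilon^2$.*

*Proof.* A cycle that terminates at $t=0$ costs $\lesssim1$, and we ignore it. Every other cycle has $G>\epsilon/2$ and accepts its first step.

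Let a cycle compute its last gradient in stage $J$. By Lemma 2, it costs $\lesssim\Psi(2^J)$, including function values. If $J\ge1$, it has taken an undoubled step of level $J-1$ with $\|g\|>G/2$. In all cases, (7) shows that it decreases $f$ by $\gtrsim4^JG^2/L$.

Split the cycles into consecutive groups, closing a group at each cycle that does not end through the test $\|g\|\le G/2$. Within a group, each $G$ is at most $\frac{1+\kappa}{2(1-\kappa)}\le\frac23$ times the previous one.

Suppose that a group decreases $f$ by $\Delta'$, and put $\Lambda=C\sqrt{L\Delta'}/\epsilon$ with $C$ large. The cycle that lies $p$ places before the last has $G>(3/2)^p\epsilon/2$, and hence $2^J\le(2/3)^p\Lambda$. Since $\Psi(u)/u$ is nondecreasing, the group costs $\lesssim\Psi(\Lambda)$.

Every group but the last ends in one of two ways. If it ends because of the floor, then $\Lambda\ge2^J>\kappa/(2\omega_{\min})$.

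Otherwise, it ends with a doubling. The last rejected trial was twice the accepted step, so by Lemma 6 the steps of that cycle have total length above $\kappa L4^{-J}/(2M)$. By (7),

$$\Delta'\gtrsim\max\Big(\frac{4^J\epsilon^2}{L},\frac{\epsilon L}{4^JM}\Big)\ge\sqrt{\frac{\epsilon^3}M}=\frac{m_*^2\epsilon^2}L.$$

Thus $\Lambda\ge m$ in both cases, if $C$ is large enough.

For $\Lambda\ge m$, we have $\Psi(\Lambda)\lesssim\Lambda^2\Psi(m)/m^2$. The numbers $\Lambda^2$ sum to $\lesssim L\Delta/\epsilon^2$. A last group with $\Lambda<m$ costs $\lesssim\Psi(m)$, which is within the bound because $1\le m^2\le L\Delta/\epsilon^2$. This proves termination and the first claim.

With floor $\kappa$, every tolerance equals $\kappa$. The second claim then follows from the case $\gamma=0$. □

## 5 Matching Lower Bounds

We use the functions $F_T:\mathbb R^T\to\mathbb R$ of Carmon, Duchi, Hinder, and Sidford (2020), with the constants given by Arjevani et al. (2023, Lemma 2). For every $T\ge1$:

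- $F_T(0)-\inf F_T\le12T$ and $\|\nabla F_T\|_\infty\le23$;
- $\nabla F_T$ is 152-Lipschitz, and $\nabla^2F_T$ is $\ell_2$-Lipschitz for a universal $\ell_2$;
- if $|y_q|\le\frac12$ for all $q>i$, then $\partial_qF_T(y)=0$ for all $q>i+1$;
- if $|y_T|<1$, then $\|\nabla F_T(y)\|>1$.

The next bound holds for every path. It therefore covers randomized methods, and even methods that know $f$.

**Theorem 2.** *There is a universal $c>0$ with the following property. For all $L,M,\Delta>0$ and all sufficiently small $\epsilon$, there are $n$, $f$ and $x_0$ satisfying Assumptions 1–3, and an oracle satisfying (2), such that, for all $\gamma\ge0$ and $\omega_{\min}\in[0,1]$, every descent path (3) with $\omega_k\ge\omega_{\min}$ and $\|\nabla f(x_N)\|\le\epsilon$ has*

$$\sum_{k<N}\omega_k^{-\gamma}\ge c\,\frac{L\Delta}{\epsilon^2}\cdot\frac{\Psi(m)}{m^2}.$$

*Proof.* All implied constants in this proof are universal. Put

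$$a=\max(152,\sqrt{\ell_2})\,\frac{m_*^2\epsilon}L,\qquad T=\Big\lfloor\frac{\Delta}{24\epsilon a}\Big\rfloor,\qquad d=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil.$$

Let $\lambda_1,\dots,\lambda_d$ be the Chebyshev nodes of $[0,1]$. On $\mathbb R^T\times\mathbb R^d\times\mathbb R$, define

$$f(y,u,z)=\epsilon aF_T(y/a)+\tfrac L2\sum_i\lambda_iu_i^2+\tfrac L2z^2.$$

Start from $y=0$, $z=0$ and $\frac L2\lambda_iu_i^2=\Delta/(2d)$. Assumptions 1–3 hold, and the first term has an $(L/m_*^2)$-Lipschitz gradient.

The oracle returns $b=\nabla_{(y,u)}f$ exactly. Its last component is $Lz+\operatorname{sgn}(z)\,\omega\|b\|$, with $\operatorname{sgn}0=1$. Thus (2) holds. Write $\alpha_k=L/\sigma_k$ and $\bar\alpha_k=\min(\alpha_k,m_*^2)$.

*The total step size is large.* Let $k_0=0$, and let $k_i$ be the first index at which $|y_q|>a/2$ for some $q\ge i$. The index $k_T$ exists. We truncate the path there, so that $b\ne0$ at every step.

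At index $k_i$, the coordinates beyond $i$ vanish. Coordinate $i+1$ must therefore move by $a/2$ between $k_i$ and $k_{i+1}$, and the corresponding $\alpha_k$ sum to at least $aL/(46\epsilon)\ge m_*^2$. Hence

$$\Sigma:=\sum_k\bar\alpha_k\ge Tm_*^2\gtrsim L\Delta/\epsilon^2.\tag{17}$$

*Long steps require accurate gradients.* For $\alpha_k\ge1$,

$$|z_{k+1}|=(\alpha_k-1)|z_k|+\alpha_k\omega_k\|b\|/L.\tag{18}$$

If $\alpha_k\ge2$, monotonicity gives

$$0\ge f(x_{k+1})-f(x_k)\ge\frac{\|b\|^2}L\Big(-\alpha_k-\frac{\alpha_k^2}{2m_*^2}+\frac{\alpha_k^2\omega_k^2}2\Big).$$

Thus $\bar\alpha_k\le3/\omega_k^2$, which also holds if $\alpha_k<2$. In particular, $\bar\alpha_k\le3m^2$. It follows that $\omega_k^{-\gamma}\ge\frac13\bar\alpha_km^{\min(\gamma,2)-2}$. With (17), this proves the theorem for $\gamma>1$.

*Long steps require many other steps.* We may assume that $N<d$, since the cost is at least $N$. Let $P(\lambda)=\prod_k(1-\alpha_k\lambda)$. The path multiplies $u_i$ by $P(\lambda_i)$, and $f(x_N)\le f(x_0)$ forces $P(\lambda_i)^2\le2d$.

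By discrete orthogonality, the Chebyshev coefficients of $P$ on $[0,1]$ have modulus at most $2\sqrt{2d}$. Put $H=\log(3d^{3/2})$ and $\Phi(\delta)=\log P(-\delta)$. The classical growth bounds for Chebyshev polynomials give, for $\lambda,\delta\ge0$,

$$\log|P(\lambda)|\le H+N\,\mathbf 1_{\lambda>1}\log(4\lambda),\qquad\Phi(\delta)\le H+2N\sqrt\delta.\tag{19}$$

Take $\delta=1/(3m^2)$. Since $\bar\alpha_k\delta\le1$, we have $\Phi(\delta)\ge\delta\Sigma/2\ge T/6$. This is at least $2H$ for small $\epsilon$, because $T$ grows like $\epsilon^{-3/2}$. Then (19) gives $N\gtrsim\Sigma/m$. This proves the theorem for $\gamma<1$, and for $\gamma=1$ when $m<e^4$.

*The case $\gamma=1$ and $m\ge e^4$.* Poisson's formula for the half-plane, applied to each factor of $P(\xi^2)$, gives

$$\frac{\Phi(s)}{\sqrt s}=\frac1\pi\int_0^\infty\frac{\log|P(\lambda)|}{\sqrt\lambda\,(\lambda+s)}\,d\lambda\qquad(s>0).$$

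For $s\ge\delta$, the kernel at $\delta$ minus the kernel at $s$ is nonnegative, has integral at most $\delta^{-1/2}$, and is at most $s\lambda^{-5/2}/\pi$. By (19),

$$\frac{\Phi(\delta)}{2\sqrt\delta}\le\frac{\Phi(\delta)-H}{\sqrt\delta}\le\frac{\Phi(s)}{\sqrt s}+Ns.\tag{20}$$

Integration by parts shows that

$$\int_\delta^\infty\frac{\log(1+\alpha_ks)}{s^{3/2}}\,ds\le\frac{2\log(1+\alpha_k\delta)}{\sqrt\delta}+2\min\Big(\pi\sqrt{\alpha_k},\frac2{\sqrt\delta}\Big).$$

The last term is at most $8\sqrt{\bar\alpha_k}\le14/\omega_k$. Integrating (20) against $ds/s$ over $[\delta,1]$ therefore yields

$$\Big(\frac12\log\frac1\delta-2\Big)\frac{\Phi(\delta)}{\sqrt\delta}\le15\sum_k\frac1{\omega_k}.$$

The left side is $\gtrsim\Sigma\log(m)/m$, as required. □

We deduce the price of keeping the tolerance fixed.

**Corollary 1.** *Let $\omega_{\min}=0$ and let $\epsilon$ be sufficiently small. Among methods (3) that use a single tolerance, which may depend on $\epsilon$, $L$ and $M$, the optimal worst-case cost has order $L\Delta\epsilon^{-2}m_*^{\min(\gamma,1)-1}$.*

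*Proof.* Theorem 2, with exponent 0 and floor $\omega$, shows that the cost is $\gtrsim L\Delta\epsilon^{-2}\omega^{-\gamma}\max(\omega,1/m_*)$. Minimizing over $\omega$ gives the lower bound.

For the upper bound, take $\omega=\kappa/m_*$ if $\gamma<1$, and $\omega=\kappa$ otherwise. Run Algorithm 3.1 with floor $\omega$, and answer every request at tolerance $\omega$. Theorem 1 with exponent 0 bounds the number of evaluations. □

Finally, the update used by Birgin et al. (2017) and by Bonniot de Ruisselet and Orban (2019) lowers $\sigma$ by at most a fixed factor between accepted steps. No such rule can improve on $\epsilon^{-2}$ when accuracy has a price. Requests with $\omega>1$ are served and charged here as $\omega=1$.

**Proposition 1.** *Fix $\gamma,L,M,\Delta,\underline\sigma>0$ and $\zeta\in(0,1)$. For all sufficiently small $\epsilon$, there are a problem in $\mathbb R^2$ satisfying Assumptions 1–3 and an oracle satisfying (2) with the following property. Every descent path to an $\epsilon$-critical point with $\sigma_0\ge\underline\sigma$ and $\sigma_{k+1}\ge\zeta\sigma_k$ costs at least $c(\gamma,\zeta)L\Delta/\epsilon^2$, where $c(\gamma,\zeta)>0$.*

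*Proof.* Fix a smooth convex $\phi$ with $\phi'=-2$ on $(-\infty,\frac14]$ and $\phi'=0$ on $[\frac12,\infty)$. Take $f(y,z)=\Delta\phi(\epsilon y/\Delta)+\frac L2z^2$ and $x_0=0$. Use the oracle of Theorem 2, with $b=\partial_yf$.

Truncate the path when $y$ first exceeds $\Delta/(4\epsilon)$. Then $|b|=2\epsilon$ at every step, and $\sum\alpha_k\ge L\Delta/(8\epsilon^2)$. Put $\hat z_k=L|z_k|/(2\epsilon)$. Monotonicity gives $\hat z_{k+1}^2-\hat z_k^2\le2\alpha_k$, so (18) shows that $\hat z_k\le1$ whenever $\alpha_k\ge4$.

Let $p=\lceil2/\gamma\rceil$ and $k\ge p$. If $\alpha_k\ge4\zeta^{-2p}$, the preceding $p$ step sizes are at least $2\sqrt{\alpha_k}$. Then (18) gives $1\ge\hat z_k\ge\omega_{k-p}\alpha_k^{p/2}$. In all cases, therefore, $\alpha_k\le4\zeta^{-2p}\omega_{k-p}^{-\gamma}$. The first $p$ step sizes are bounded independently of $\epsilon$, and summing over $k$ concludes. □

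## 6 Implementation Remarks

Algorithm 3.1 stores no past vectors, and its schedule depends only on $\eta$. Unlike the usual adaptive regularization method, it needs an upper bound $L$ on the Lipschitz constant of the gradient. The constants in our analysis are very large, and we report no numerical experiments. The results settle the worst-case order of the cost within the class (3), but do not show that this particular schedule is practical.
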